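\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Y}{\mathcal Y}

\title{Robust Strictly Positive Real Synthesis\\ for Wide Interval Polynomial Families of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Hurwitz-stable interval family of real polynomials of any degree $n$, with positive coefficients, has a common strictly positive real numerator of degree $n$ whenever the ratio of the lower to the upper endpoint is at most $1/2$ for each interior coefficient. The best previous constant valid in all orders was $10^{-5}$. The same conclusion holds if the ratios of the coefficients with indices $j$ and $j+1$ have product at most $1/64$ for $2\le j\le n-3$. A ninth-order family with an uncertain leading coefficient shows that $1/2$ cannot be replaced by $0.802$.
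\end{abstract}

\section{Introduction}
Convergence proofs in adaptive identification often require a designed filter to form a strictly positive real (SPR) ratio with an unknown plant denominator~\cite{DB}. If the denominator is known only to lie in a box of coefficients, one filter has to serve the whole box. Stability of the box is decided by four of its vertices~\cite{Kh}, and the same vertices decide whether a given numerator is acceptable~\cite{DB,And}. Neither test says whether an acceptable numerator of the same degree exists.

For a stable segment of polynomials, such a numerator exists in every order~\cite{YWA}. For interval families the answer depends on the order. Xu, Dou, Ji, Wang, and Yu~\cite{Six} proved existence for monic families of order six. Xu et al.~\cite{Sharp} then showed that stability suffices exactly for $n\le9$ in the monic case, and exactly for $n\le8$ when the leading coefficient varies. An extension of the sextic theorem to all orders therefore needs a further hypothesis.

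The closest earlier result is~\cite[Theorem~2.3]{High}. It gives a common numerator in every order when the lower endpoint of each interior interval is at most $10^{-5}$ times the upper endpoint. The counterexample in the same paper has several endpoint ratios equal to $1-10^{-300}$, and the sharp threshold for the ratio is posed there as an open question.

This paper places that threshold between $1/2$ and $0.802$. Thus an uncertainty of a factor of two in each interior coefficient is enough, however small the stability margin may be. A second sufficient condition involves only products of adjacent ratios. It leaves the coefficients of one parity unrestricted if those of the other are sufficiently uncertain, and it shows that every counterexample has two consecutive intervals that are not too wide.

Two ideas are taken from~\cite{High}: the frequency axis is cut at the zeros of the even and odd parts of the numerator, so that one vertex governs each piece, and the numerator is selected by Brouwer's theorem. The argument there expands the coefficients around a limit of widely separated frequency scales. Here the unknowns are the zeros themselves. Jensen's formula converts coefficient ratios into information about the zeros of the endpoint polynomials. On each piece, positivity then reduces to comparing a ratio of alternating products with its value at one point, and neighboring scales need only be moderately separated.

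\section{Problem formulation and endpoint reduction}\label{sec:problem}
Let $n\ge1$ and $0<\ell_j\le u_j$, and put
\begin{equation}\label{eq:family}
\K=\Bigl\{p(s)=\sum_{j=0}^np_js^j:\ \ell_j\le p_j\le u_j,\ 0\le j\le n\Bigr\}.
\end{equation}
Coefficients are indexed in ascending order, and monic families are those with $\ell_n=u_n=1$. The family is robustly Hurwitz stable if all zeros of all its members have negative real part. A \emph{common SPR numerator} is a real polynomial $\beta$ of degree exactly $n$ with
\[
\Ree\frac{\beta(i\omega)}{p(i\omega)}>0\qquad(p\in\K,\ \omega\in\R).
\]

\begin{theorem}\label{thm:main}
Let $\K$ in~\eqref{eq:family} be robustly Hurwitz stable, of any order $n\ge1$. Suppose that at least one of the following conditions holds:
\begin{align}
\ell_j&\le\tfrac12\,u_j&&(1\le j\le n-1),\tag{I}\label{eq:I}\\
\ell_j\ell_{j+1}&\le\tfrac1{64}\,u_ju_{j+1}&&(2\le j\le n-3).\tag{II}\label{eq:II}
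\end{align}
Then $\K$ has a monic common SPR numerator.
\end{theorem}

Condition~\eqref{eq:II} is empty for $n\le4$, so it includes the classical low-order case. The unconditional results of~\cite{Six,Sharp} for orders five to nine are neither used nor reproved.

\begin{theorem}\label{thm:counter}
Let $\theta_0=0.8019\ldots$ be the positive root of $x^3+2x^2-x-1$. For every $\theta>\theta_0$ there is a robustly Hurwitz-stable family~\eqref{eq:family} of order nine, with $\ell_j\le\theta u_j$ for $0\le j\le9$, that has no common SPR numerator.
\end{theorem}

For a real polynomial $p$ and $k\ge0$, define the Laurent polynomial
\[
\Phi_k^p(t)=\sum_{h\in\mathbb Z}(-1)^hp_{k+2h}t^h,
\]
where coefficients outside the range of $p$ are zero. Then $E_p=\Phi_0^p$ and $O_p=\Phi_1^p$ are the usual even and odd parts, and $\Phi_{k+2}^p=-\Phi_k^p/t$. For $t=\omega^2>0$ we have $p(i\omega)=(i\omega)^k(\Phi_k^p(t)+i\omega\Phi_{k+1}^p(t))$. Hence, for every $k$,
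\begin{equation}\label{eq:pairing}
\langle\beta,p\rangle(t):=\Ree\bigl(\beta(i\omega)\overline{p(i\omega)}\bigr)
=t^k\bigl(\Phi_k^\beta\Phi_k^p+t\,\Phi_{k+1}^\beta\Phi_{k+1}^p\bigr)(t).
\end{equation}

Let $\Phi_k^-$ be obtained by taking $p_{k+2h}=\ell_{k+2h}$ for even $h$ and $p_{k+2h}=u_{k+2h}$ for odd $h$. Let $\Phi_k^+$ be obtained from the opposite choice. On $t>0$,
\begin{equation}\label{eq:ends}
\Phi_k^-\le\Phi_k^p\le\Phi_k^+\quad(p\in\K),\qquad \Phi_{k+2}^\pm=-\Phi_k^\mp/t.
\end{equation}
Each of the four pairs $(\Phi_k^\pm,\Phi_{k+1}^\pm)$ belongs to a member of $\K$.

The following standard perturbation (compare~\cite[Lemma~2.5]{Sharp}) lets us disregard the frequencies zero and infinity.

\begin{lemma}\label{lem:weak}
Suppose that $\beta^\circ$ is real, $\deg\beta^\circ\le n-1$, $\beta^\circ(0)=0$, and $\langle\beta^\circ,p\rangle(t)>0$ for all $p\in\K$ and $t>0$. Then $\K$ has a monic common SPR numerator.
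\end{lemma}
\begin{proof}
Fix $c\in\K$. After division by $(1+t)^n$, both $\langle\beta^\circ,p\rangle$ and $\langle c,p\rangle$ extend continuously to the compact set $\K\times[0,\infty]$. The first is nonnegative and vanishes only at $t=0$ and $t=\infty$. There the second equals $c_0p_0>0$ and $c_np_n>0$, respectively. So $\beta^\circ+\delta c$ has a positive pairing everywhere for small $\delta>0$. Divide it by its leading coefficient $\delta c_n$.
\end{proof}

For $n=1$ any member of $\K$ is a common numerator, and for $n=2$ the lemma applies to $\beta^\circ=s$. In Sections~\ref{sec:geometry}--\ref{sec:strict} we assume that $n\ge3$ and that $\K$ is robustly Hurwitz stable.

\section{Root geometry and ratio bounds}\label{sec:geometry}
We use the Hermite--Biehler theorem~\cite{Holtz} in the following form. A polynomial $p$ of degree $n$ with positive coefficients is Hurwitz stable if and only if there are numbers $0<t_1<\dots<t_{n-1}$ such that the zeros of $E_p$ are $t_1,t_3,\ldots$ and those of $O_p$ are $t_2,t_4,\ldots$, all simple. We call $t_m$ the $m$th node of $p$. For $0\le k\le n$ it follows that
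\begin{equation}\label{eq:factor}
\Phi_k^p(t)=\gamma_k^p\prod_{m<k}\Bigl(1-\frac{t_m}t\Bigr)\prod_{m>k}\Bigl(1-\frac t{t_m}\Bigr),
\end{equation}
where the products run over $1\le m\le n-1$ with $m-k$ odd. The constants are positive and satisfy $\gamma_{k+2}^p=\gamma_k^p/t_{k+1}$, $\gamma_0^p=p_0$, and $\gamma_n^p=p_n$.

Write $\gamma_k^\pm$ for the constant belonging to $\Phi_k^\pm$. For $1\le m\le n-1$, let $L_m$ and $R_m$ be the nodes of index $m$ of $\Phi_{m-1}^-$ and $\Phi_{m-1}^+$, respectively.

\begin{lemma}\label{lem:geometry}
We have $0<L_1\le R_1<L_2\le R_2<\dots<L_{n-1}\le R_{n-1}$ and
\begin{equation}\label{eq:LR}
L_m=\gamma_{m-1}^-/\gamma_{m+1}^+,\qquad R_m=\gamma_{m-1}^+/\gamma_{m+1}^-.
\end{equation}
The nodes of the vertex $(\Phi_k^-,\Phi_{k+1}^-)$ are
\begin{equation}\label{eq:tau}
\tau_{k,m}=\begin{cases}L_m,&m-k\equiv1,2\pmod4,\\ R_m,&m-k\equiv0,3\pmod4.\end{cases}
\end{equation}
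\end{lemma}
\begin{proof}
Fix the part of parity $m$ of some member of $\K$. Between its nodes of indices $m-1$ and $m+1$ (read as $0$ and $\infty$ when absent), each of $\Phi_{m-1}^\pm$ has one zero, at which it passes from positive to negative values. Since $\Phi_{m-1}^-\le\Phi_{m-1}^+$, we get $L_m\le R_m$. The numbers $R_m$ and $L_{m+1}$ are consecutive nodes of the vertex $(\Phi_{m-1}^+,\Phi_m^-)$, so $R_m<L_{m+1}$. Formulas~\eqref{eq:LR} and~\eqref{eq:tau} follow from the second relation in~\eqref{eq:ends}.
\end{proof}

Put $\xi_k=\gamma_k^-/\gamma_k^+$. These ratios, rather than the coefficient ratios, enter the construction.

\begin{lemma}\label{lem:jensen}
For $0\le k\le n$, we have $\xi_k\le\ell_k/u_k$.
\end{lemma}
\begin{proof}
Equality holds for $k=0$ and $k=n$. Otherwise put $\Delta=\Phi_k^+-\Phi_k^-$ and $\Phi_\lambda=\Phi_k^-+\lambda\Delta$ for $0\le\lambda\le1$. Complete each $\Phi_\lambda$ to a member of $\K$ by one fixed part of the other parity, and let $r$ be the $k$th node of that part. The nodes of $\Phi_\lambda$ with $m<k$ are less than $r$, and the others exceed $r$. Let $\gamma(\lambda)$ be the constant in~\eqref{eq:factor} for $\Phi_\lambda$. By Jensen's formula, $\log\gamma(\lambda)$ is the mean of $\log|\Phi_\lambda|$ on the circle $|t|=r$. Therefore $(\log\gamma)'$ is the constant term of the Laurent expansion of $\Delta/\Phi_\lambda$ on this circle.

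The coefficients of $\Delta$ are nonnegative, and its constant term is $u_k-\ell_k$. Expanding each factor of $1/\Phi_\lambda$ in a geometric series shows that its coefficients are also nonnegative, with constant term at least $1/\gamma(\lambda)$. Hence $(\log\gamma)'\ge(u_k-\ell_k)/\gamma$.

The constant term of $\Phi_\lambda$ is $p_k(\lambda)=\ell_k+\lambda(u_k-\ell_k)$. It is at least $\gamma(\lambda)$, because each contribution to the constant term of the product in~\eqref{eq:factor} uses equally many negative terms from the two groups of factors. Thus $(\log\gamma)'\ge(\log p_k)'$, and integration over $[0,1]$ finishes the proof.
\end{proof}

For $1\le k\le n-2$ and $2\le m\le n-2$, define
\[
z_k=\sqrt{R_kL_{k+1}},\qquad d_k=\sqrt{L_{k+1}/R_k}>1,\qquad q_m=z_{m-1}/z_m.
\]
Thus $R_k=z_k/d_k$ and $L_{k+1}=z_kd_k$. By~\eqref{eq:LR},
\begin{equation}\label{eq:q}
\frac{L_m}{R_m}=\xi_{m-1}\xi_{m+1}\quad(1\le m\le n-1),\qquad
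q_m=\frac{\xi_{m-1}\xi_{m+1}}{d_{m-1}d_m}.
\end{equation}

\section{Construction of a common numerator}\label{sec:construction}
The unknowns are numbers $y_m\in(z_{m-1},z_m)$, $2\le m\le n-2$, which will be the nodes of the numerator. Put $y_1=0$ and $y_m=\infty$ for $m\ge n-1$. The position of $y_m$ in its interval is measured by
\begin{equation}\label{eq:ab}
a_m=\frac{y_m-z_{m-1}}{z_m-y_m},\qquad
b_m=\frac{1/y_m-1/z_m}{1/z_{m-1}-1/y_m}=\frac{q_m}{a_m}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:abinv}
\frac{y_m}{z_m}=\frac{a_m+q_m}{1+a_m},\qquad \frac{z_{m-1}}{y_m}=\frac{b_m+q_m}{1+b_m}.
\end{equation}
Call $y$ \emph{separated} if
\begin{equation}\label{eq:sep}
\bigl(1+\max\{a_m,b_{m+1}\}\bigr)\,y_m\le y_{m+1}\qquad(2\le m\le n-3).
\end{equation}

For $1\le k\le n-2$, define
\begin{align*}
A_k(t)&=\Bigl(1-\frac{y_k}t\Bigr)\prod_{m=1}^{k-1}\Bigl[\Bigl(1-\frac{y_m}t\Bigr)\Bigl(1-\frac{\tau_{k,m}}t\Bigr)\Bigr]^{(-1)^{k-m}}&&(t>y_k),\\
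B_k(t)&=\Bigl(1-\frac t{y_{k+1}}\Bigr)\prod_{m=k+2}^{n-1}\Bigl[\Bigl(1-\frac t{y_m}\Bigr)\Bigl(1-\frac t{\tau_{k,m}}\Bigr)\Bigr]^{(-1)^{m-k-1}}&&(0\le t<y_{k+1}).
\end{align*}
All factors are positive on the stated ranges, and $A_1=B_{n-2}=1$. Put $H_k=A_k/B_k$. The \emph{matching equations} are
\begin{equation}\label{eq:match}
y_m=\Theta_m(y):=\frac{\xi_{m+1}z_m}{d_{m-1}}\,H_{m-1}(z_{m-1})\,H_m(z_m)\qquad(2\le m\le n-2).
\end{equation}
For $n=3$ there are no unknowns and no equations.

Given a solution, let $g_1=1$ and
\begin{equation}\label{eq:g}
g_{k+1}=\frac{d_k\gamma_{k+2}^+}{\gamma_{k+1}^-H_k(z_k)}\,g_k\qquad(1\le k\le n-2).
\end{equation}
The numerator, before the perturbation of Lemma~\ref{lem:weak}, is
\begin{equation}\label{eq:candidate}
\beta^\circ(s)=g_1s\prod_{m\text{ even}}\Bigl(1+\frac{s^2}{y_m}\Bigr)
+g_2s^2\prod_{m\text{ odd}}\Bigl(1+\frac{s^2}{y_m}\Bigr),
\end{equation}
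with products over $2\le m\le n-2$. It vanishes at zero and has degree at most $n-1$.

A symmetry halves the estimates. The \emph{reversal} $p(s)\mapsto s^np(1/s)$ preserves stability and each of~\eqref{eq:I} and~\eqref{eq:II}. It replaces $L_m,R_m,\xi_k,z_k,d_k$ by $1/R_{n-m},1/L_{n-m},\xi_{n-k},1/z_{n-1-k},d_{n-1-k}$. If $y_m$ is replaced by $1/y_{n-m}$, then $a_m$, $A_k(t)$, and $\Theta_m$ become $b_{n-m}$, $B_{n-1-k}(1/t)$, and $1/\Theta_{n-m}$. The last assertion uses $\xi_{m+1}z_m/d_{m-1}=z_{m-1}d_m/\xi_{m-1}$, which is~\eqref{eq:q}.

\begin{lemma}\label{lem:tail}
Let $2\le m\le n-2$, and put $R_n=\infty$. On $[0,y_m)$ we have $B_{m-1}=C_mT_m$, where
\[
C_m(t)=\frac{1-t/y_m}{(1-t/L_{m+1})(1-t/y_{m+1})},
\]
the function $T_m$ is nonincreasing, and
\begin{equation}\label{eq:tail}
(1-t/y_{m+2})(1-t/R_{m+2})\le T_m(t)\le1.
\end{equation}
For $t>y_m$,
\begin{equation}\label{eq:Aupper}
A_m(t)\le\frac{1-y_m/t}{(1-R_{m-1}/t)(1-y_{m-1}/t)}.
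\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:tau}, $T_m$ is a product of two expressions of the form $\prod_j(1-t/c_j)^{(-1)^{j-1}}$ with $t<c_1<c_2<\cdots$. One has $c_1=y_{m+2}$ and the other $c_1=R_{m+2}$. Pairing the first factor with the second, the third with the fourth, and so on, shows that such an expression is nonincreasing and at most one. Pairing from the second factor onward shows that it is at least $1-t/c_1$. Inequality~\eqref{eq:Aupper} is the reversal of $B_{m-1}\le C_m$.
\end{proof}

\begin{lemma}\label{lem:compare}
If $y$ is separated and $1\le k\le n-2$, then $A_k(z_k)\le1$ and $B_k(z_k)\le1$. Moreover,
\[
H_k(t)\le H_k(z_k)\quad(y_k<t\le z_k),\qquad H_k(t)\ge H_k(z_k)\quad(z_k\le t<y_{k+1}).
\]
\end{lemma}
\begin{proof}
We show that $B_k(z_k)\le1$, that $B_k\ge B_k(z_k)$ on $[0,z_k]$, and that $B_k\le B_k(z_k)$ on $[z_k,y_{k+1})$. Reversal gives the corresponding statements for $A_k$, and the assertions about $H_k$ follow.

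The case $k=n-2$ is trivial. Otherwise write $m=k+1$, $z=z_k$, $L=L_{m+1}$, and $r=y_m/y_{m+1}$. Since $L>z_m$, condition~\eqref{eq:sep} gives
\begin{equation}\label{eq:Lr}
\frac{L-y_m}{L-z}\ge\frac{z_m-y_m}{z_m-z}=\frac1{1+a_m}\ge r.
\end{equation}
(For $m=n-2$ we have $r=0$.) The function
\[
(y_m-t)\frac{C_m'(t)}{C_m(t)}=-1+\frac{y_m-t}{L-t}+\frac{y_m-t}{y_{m+1}-t}
\]
is decreasing on $[0,y_m)$. At $t=z$ it is at most $-1+(1-r)+r=0$. Thus $C_m$ is nonincreasing on $[z,y_m)$, and its minimum on $[0,z]$ is attained at an endpoint. By~\eqref{eq:Lr},
\[
\frac{1-z/y_m}{1-z/L}=1-\frac z{y_m}\,\frac{L-y_m}{L-z}\le1-\frac z{y_{m+1}}.
\]
So $C_m(z)\le1=C_m(0)$, and the minimum is at $z$. Multiplication by the positive nonincreasing function $T_m\le1$ preserves all three statements.
\end{proof}

\section{Solvability of the matching equations}\label{sec:solve}
Let $\Y=\prod_m[y_m^-,y_m^+]$, where $z_{m-1}<y_m^-<y_m^+<z_m$. Suppose that, for $y\in\Y$,
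\begin{equation}\label{eq:faces}
\Theta_m(y)<y_m\ \text{ if }y_m=y_m^+,\qquad \Theta_m(y)>y_m\ \text{ if }y_m=y_m^-.
\end{equation}
Then~\eqref{eq:match} has a solution in $\Y$. Indeed, the continuous map $\Theta$ followed by coordinatewise projection onto $\Y$ has a fixed point by Brouwer's theorem. By~\eqref{eq:faces}, that point lies on no face, so the projection is inactive there.

Both boxes below are defined by rules invariant under reversal. It is therefore enough to prove the first inequality in~\eqref{eq:faces}, starting from
\begin{equation}\label{eq:ratio}
\frac{\Theta_m(y)}{y_m}=\frac{\xi_{m+1}z_m}{d_{m-1}y_m}\cdot
\frac{A_{m-1}(z_{m-1})A_m(z_m)}{B_{m-1}(z_{m-1})B_m(z_m)}.
\end{equation}

\begin{proposition}\label{prop:I}
Under~\eqref{eq:I}, the matching equations have a separated solution.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:jensen} and~\eqref{eq:q} give $\xi_k\le1/2$ for $1\le k\le n-1$, and $q_m\le1/(4d_{m-1}d_m)$. Define $\Y$ by
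\begin{equation}\label{eq:boxI}
y_m\le\frac{4R_{m-1}+5z_m}9,\qquad \frac1{y_m}\le\frac19\Bigl(\frac4{L_{m+1}}+\frac5{z_{m-1}}\Bigr).
\end{equation}
Its sides are nondegenerate, since $y_m^-<\frac95z_{m-1}<\frac59z_m<y_m^+$. On $\Y$ we have $a_m,b_m\le5/4$. Hence~\eqref{eq:abinv} gives
\begin{equation}\label{eq:twothirds}
y_m/z_m\le2/3,\qquad z_{m-1}/y_m\le2/3,\qquad y_m/y_{m+1}\le4/9,
\end{equation}
and every point of $\Y$ is separated.

We need a lower bound for $B_{m-1}$ throughout $\Y$. If $m\le n-4$, then $L_{m+2}/R_{m+2}\le1/4$, so
\[
\frac{y_{m+1}}{y_{m+2}}+\frac{y_{m+1}}{R_{m+2}}\le\frac49+\frac23\cdot\frac14=\frac{11}{18}.
\]
If $m=n-3$, the first term is zero and the second is at most $\frac23\cdot\frac12$. Thus~\eqref{eq:tail} gives $T_m(t)\ge1-\frac{11}{18}t/y_{m+1}$, which is also true for $m=n-2$. Consequently,
\begin{equation}\label{eq:Blower}
B_{m-1}(z_{m-1})\ge\frac{1-z_{m-1}/y_m}{1-z_{m-1}/L_{m+1}}\Bigl(1+\frac7{18}\,\frac{z_{m-1}}{y_{m+1}}\Bigr)
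\qquad(2\le m\le n-2).
\end{equation}

Now fix $m$, let $y_m=(4R_{m-1}+5z_m)/9$, and write
\[
q=q_m,\qquad v=y_{m-1}/z_{m-1},\qquad w=z_m/y_{m+1}.
\]
For the numerator of~\eqref{eq:ratio}, inequality~\eqref{eq:Aupper} gives $A_m(z_m)\le\frac49(1-qv)^{-1}$. If $m\ge3$, then $R_{m-2}/z_{m-1}\le1/4$ and $y_{m-2}/z_{m-1}\le1/6$. Hence~\eqref{eq:Aupper} and Lemma~\ref{lem:compare} give
\[
A_{m-1}(z_{m-1})\le\min\{1,\tfrac85(1-v)\}.
\]
This also holds for $m=2$, where $v=0$. The two bounds in the minimum agree at $v=3/8$, and $(1-v)/(1-qv)$ decreases in $v$. Therefore
\begin{equation}\label{eq:num}
A_{m-1}(z_{m-1})A_m(z_m)\le\frac{4/9}{1-3q/8}.
\end{equation}

For the denominator, we have $B_m(z_m)\ge\max\{4/9,1-w\}$. This is trivial for $m=n-2$. Otherwise it follows from~\eqref{eq:Blower} at the index $m+1$, because~\eqref{eq:boxI} gives $1-w\ge\frac49(1-z_m/L_{m+2})$. Treating $w\ge1/2$ and $w<1/2$ separately, we obtain
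\[
\Bigl(1+\frac{7qw}{18}\Bigr)B_m(z_m)\ge\frac49\Bigl(1+\frac{7q}{36}\Bigr).
\]
Since $z_{m-1}/L_{m+1}=q/d_m\ge4q^2$, inequality~\eqref{eq:Blower} yields
\begin{equation}\label{eq:den}
B_{m-1}(z_{m-1})B_m(z_m)\ge\frac49\cdot\frac{(y_m-z_{m-1})(1+7q/36)}{y_m(1-4q^2)}.
\end{equation}
Finally, $d_{m-1}R_{m-1}=z_{m-1}$ and $d_{m-1}>1$ give
\[
d_{m-1}(y_m-z_{m-1})=d_{m-1}\bigl(\tfrac59z_m-z_{m-1}\bigr)+\tfrac49z_{m-1}\ge\tfrac59z_m(1-q).
\]

Insert this bound, \eqref{eq:num}, \eqref{eq:den}, and $\xi_{m+1}\le1/2$ into~\eqref{eq:ratio}. For $0<q\le1/4$ we have $(1-3q/8)(1+7q/36)\ge1-q/5$, so
\[
\frac{\Theta_m(y)}{y_m}\le\frac{9(1-4q^2)}{10(1-q)(1-q/5)}.
\]
The denominator exceeds the numerator by $(1-6q)^2+2q^2>0$. This proves~\eqref{eq:faces}.
\end{proof}

\begin{proposition}\label{prop:II}
Under~\eqref{eq:II}, the matching equations have a separated solution.
\end{proposition}
\begin{proof}
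Now $\xi_k\le1$ for all $k$, and $\xi_m\xi_{m+1}\le1/64$ for $2\le m\le n-3$. Put $X_k=\frac{11}4\xi_k$ and
\[
\bar a_m=\frac{X_{m+1}(1+X_m)}{1-X_mX_{m+1}},\qquad
\bar b_{m+1}=\frac{X_m(1+X_{m+1})}{1-X_mX_{m+1}}\qquad(2\le m\le n-3).
\]
Complete these by $\bar a_{n-2}=X_{n-1}$ and $\bar b_2=X_1$, and put $q_{n-1}=b_{n-1}=\bar b_{n-1}=0$. Then
\begin{equation}\label{eq:abar}
\bar a_m=X_{m+1}(1+\bar b_{m+1})\qquad(2\le m\le n-2).
\end{equation}
Define $\Y$ by $a_m\le\bar a_m$ and $b_m\le\bar b_m$. Its sides are nondegenerate because $\bar a_m\bar b_m\ge X_{m-1}X_{m+1}>q_m$.

Let $2\le m\le n-3$. We have $q_m\le\xi_{m+1}\le\frac4{11}\bar a_m$, and likewise $q_{m+1}\le\frac4{11}\bar b_{m+1}$. Hence~\eqref{eq:abinv} gives, on $\Y$,
\[
\frac{y_m}{y_{m+1}}\le\Bigl(\frac{15}{11}\Bigr)^2\frac{\bar a_m}{1+\bar a_m}\,\frac{\bar b_{m+1}}{1+\bar b_{m+1}}
=\Bigl(\frac{15}{11}\Bigr)^2X_mX_{m+1}\le\frac{225}{1024}<\frac29.
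\]
Both $1+\bar a_m$ and $1+\bar b_{m+1}$ are at most $\frac{15}4(1-\frac{121}{1024})^{-1}<\frac92$. So every point of $\Y$ is separated. We also have
\[
z_{m-1}/R_{m+2}\le q_mq_{m+1}\le\xi_m\xi_{m+1}\le1/64.
\]

Now let $2\le m\le n-2$. By~\eqref{eq:q}, $z_{m-1}/L_{m+1}=q_m/d_m\ge q_m^2$. Lemma~\ref{lem:tail} and~\eqref{eq:abinv} therefore give
\[
B_{m-1}(z_{m-1})\ge\frac{63}{64}\cdot\frac{1-z_{m-1}/y_m}{1-q_m^2}=\frac{63/64}{(1+q_m)(1+b_m)}.
\]
With our conventions, the resulting bound holds for $B_m(z_m)$ with $m+1$ in place of $m$, including when $m=n-2$. Next, $A_{m-1}(z_{m-1})\le1$ by Lemma~\ref{lem:compare}. Since $R_{m-1}/z_m\le q_m$ and $y_{m-1}/z_m\le2/9$, inequality~\eqref{eq:Aupper} gives
\[
\frac{z_m}{y_m}A_m(z_m)\le\frac97\cdot\frac{z_m-y_m}{y_m(1-q_m)}=\frac{9/7}{a_m(1+b_m)}.
\]
Also $(1+q_m)(1+q_{m+1})\le2(1+q_mq_{m+1})\le65/32$. Substitution in~\eqref{eq:ratio} yields
\[
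\frac{\Theta_m(y)}{y_m}\le\frac97\Bigl(\frac{64}{63}\Bigr)^2\frac{65}{32}\cdot\frac{\xi_{m+1}(1+b_{m+1})}{a_m}
<\frac{X_{m+1}(1+\bar b_{m+1})}{a_m},
\]
because the numerical factor is less than $2.7$. On the face $y_m=y_m^+$ we have $a_m=\bar a_m$, and the last expression equals one by~\eqref{eq:abar}.
\end{proof}

\section{Strict positivity and proof of the main theorem}\label{sec:strict}
\begin{proposition}\label{prop:strict}
If $y$ is a separated solution of~\eqref{eq:match}, the polynomial~\eqref{eq:candidate} satisfies $\langle\beta^\circ,p\rangle(t)>0$ for all $p\in\K$ and $t>0$.
\end{proposition}
\begin{proof}
By~\eqref{eq:g}, \eqref{eq:LR}, and~\eqref{eq:match},
\[
\frac{g_{m-1}}{g_{m+1}}=\frac{\xi_{m+1}L_{m+1}}{d_{m-1}d_m}H_{m-1}(z_{m-1})H_m(z_m)=y_m\qquad(2\le m\le n-2).
\]
Write $\Psi_k=\Phi_k^{\beta^\circ}$. Starting from~\eqref{eq:candidate} and using $\Psi_{k+2}=-\Psi_k/t$, we obtain
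\[
\Psi_k(t)=g_k\prod_{m<k}\Bigl(1-\frac{y_m}t\Bigr)\prod_{m>k}\Bigl(1-\frac t{y_m}\Bigr)\qquad(1\le k\le n-1),
\]
where $2\le m\le n-2$ and $m-k$ is odd.

Let $1\le k\le n-2$ and $y_k<t<y_{k+1}$. Both $\Psi_k(t)$ and $\Psi_{k+1}(t)$ are positive. Hence~\eqref{eq:pairing} and~\eqref{eq:ends} give
\[
t^{-k}\langle\beta^\circ,p\rangle(t)\ge\Psi_k\Phi_k^-+t\Psi_{k+1}\Phi_{k+1}^-=U(t)(L_{k+1}-t)+V(t)(t-R_k).
\]
Here $U$ and $V$ are obtained by removing the displayed linear factors from the two products. Every remaining factor is positive on this interval. Comparing~\eqref{eq:factor} with the definition of $H_k$, and using $\gamma_k^-/L_{k+1}=\gamma_{k+2}^+$ and~\eqref{eq:g}, we find
\[
\frac{V(t)}{U(t)}=\frac{g_{k+1}\gamma_{k+1}^-}{g_k\gamma_{k+2}^+}H_k(t)=d_k\frac{H_k(t)}{H_k(z_k)}.
\]
If $R_k<t<z_k$, both terms of the lower bound are positive. If $t\le R_k$ or $t\ge z_k$, Lemma~\ref{lem:compare} gives $V(t)(t-R_k)\ge d_kU(t)(t-R_k)$. The lower bound is then at least
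\[
U(t)\bigl((L_{k+1}-d_kR_k)+(d_k-1)t\bigr)>0,
\]
since $L_{k+1}=d_k^2R_k$ and $d_k>1$.

Only the points $t=y_m$, $2\le m\le n-2$, remain. There $\Psi_{m+1}=0$ and $\Psi_m>0$. Moreover $\Phi_m^p\ge\Phi_m^->0$, because $R_{m-1}<y_m<L_{m+1}$. Formula~\eqref{eq:pairing} with $k=m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The orders one and two were treated in Section~\ref{sec:problem}. For $n\ge3$, Proposition~\ref{prop:I} or Proposition~\ref{prop:II} supplies a separated solution of the matching equations. Proposition~\ref{prop:strict} and Lemma~\ref{lem:weak} then give the numerator.
\end{proof}

\section{An interval example}\label{sec:example}
Both hypotheses are compatible with stability in every order. Let $\kappa>1$ and $1\le c_j\le c$, and consider the family
\[
\kappa^{-j^2/4}\le p_j\le c_j\kappa^{-j^2/4}\qquad(0\le j\le n).
\]
At $t=\kappa^{k\pm1/2}$, discarding the positive terms other than $p_k$ gives
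\[
\kappa^{k^2/4}\Phi_k^p(t)\ge1-c\sum_{h\text{ odd}}\kappa^{-h^2+h/2}.
\]
Suppose that the right side is positive. For $1\le m\le n-1$, the function $\Phi_{m-1}^p=-t\Phi_{m+1}^p$ is then positive at $\kappa^{m-1/2}$ and negative at $\kappa^{m+1/2}$. This produces $n-1$ interlacing nodes, so the family is robustly Hurwitz stable.

The choice $c_j=2$, $\kappa=6$ meets this requirement and satisfies~\eqref{eq:I}. The choice $\kappa=65^2$, with $c_j=64$ for odd $j$ and $c_j=1$ for even $j$, meets it and satisfies~\eqref{eq:II}, although every even coefficient is fixed. Theorem~\ref{thm:main} continues to apply when $\kappa$ is decreased, for as long as the family remains stable.

\section{A ninth-order counterexample}\label{sec:counter}
The example joins a fifth-order family to its own reversal. As in the counterexamples of~\cite{High,Sharp}, the widest intervals have indices $0,1,4,5,8,9$. The point here is that the other four need not be narrow. A nonzero real polynomial $\beta$ is called a \emph{weak numerator} if $\langle\beta,p\rangle\ge0$ on $[0,\infty)$ for every member $p$ of the family.

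Fix $x$ with $\theta_0<x<\min\{\theta,1\}$. For small $\varepsilon>0$, let $\Q^0$ be the box
\begin{gather*}
p_0\in[0,x\varepsilon],\qquad p_1,p_4\in[\varepsilon,x],\qquad p_5\in[\varepsilon^2,x\varepsilon],\\
p_2\in[x(1+\varepsilon),1],\qquad p_3\in[x(1+\varepsilon),1+\varepsilon^3].
\end{gather*}
Its endpoint polynomials are
\begin{align*}
E_-&=-t(1-\varepsilon t),&E_+&=x(\varepsilon-t)(1-t),\\
O_-&=(\varepsilon-t)(1-\varepsilon^2t),&O_+&=x(1-t)(1-\varepsilon t).
\end{align*}

\begin{lemma}\label{lem:five}
For all sufficiently small $\varepsilon$, the box $\Q^0$ has no weak numerator of degree at most four.
\end{lemma}
\begin{proof}
Let $F$ and $G$ be the even and odd parts of such a numerator, so that $\deg F\le2$ and $\deg G\le1$. The pairing with $(E_-,O_+)$ is $t(1-\varepsilon t)(x(1-t)G-F)$. Its nonnegativity forces
\[
F=x(1-t)G-(1-\varepsilon t)\lambda(t),\qquad \lambda(t)=\lambda_0+\lambda_1t,\quad\lambda_0,\lambda_1\ge0.
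\]
The pairing with $(E_+,O_+)$ has the factor $1-t$, so its cofactor must vanish at $t=1$. This gives $G(1)=F(1)=-(1-\varepsilon)\lambda(1)$. In the same way, the pairing with $(E_+,O_-)$ has the factor $\varepsilon-t$, so $x(1-\varepsilon)F(\varepsilon)+\varepsilon(1-\varepsilon^3)G(\varepsilon)=0$. Hence
\[
G(\varepsilon)=(1-\varepsilon)\nu\lambda(\varepsilon),\qquad
\nu=\frac{x(1-\varepsilon^2)}{x^2(1-\varepsilon)^2+\varepsilon(1-\varepsilon^3)}.
\]
Since $G$ is affine, $G(0)=\nu\lambda(\varepsilon)+\varepsilon\lambda(1)$.

The pairing with $(E_-,O_-)$ vanishes at $t=0$, so its derivative $\varepsilon G(0)-F(0)$ there is nonnegative. This says $\lambda_0\ge(x-\varepsilon)G(0)$, that is,
\[
\lambda_0\ge(x-\varepsilon)(\nu+\varepsilon)\lambda_0+(x-\varepsilon)(\nu+1)\varepsilon\lambda_1.
\]
However,
\[
(x-\varepsilon)(\nu+\varepsilon)=1+\frac{x^3+2x^2-x-1}{x^2}\,\varepsilon+O(\varepsilon^2)>1
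\]
for small $\varepsilon$, because $x>\theta_0$. Thus $\lambda=0$, and then $G=F=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix $\varepsilon$ so small that Lemma~\ref{lem:five} applies and all endpoint ratios of $\Q^0$ are less than $\theta$. Contract all its intervals about their midpoints by one factor slightly less than one. Call the new intervals $Q_0,\ldots,Q_5$ and the new box $\Q$. If the factor is close enough to one, the ratios remain less than $\theta$ and $\Q$ has no weak numerator of degree at most four. Otherwise a limit of normalized weak numerators would contradict the lemma. All endpoints are now positive, and $Q_5=\varepsilon Q_4$.

Members of $\Q$ lie strictly between the endpoint polynomials of $\Q^0$. Therefore
\begin{equation}\label{eq:signs}
\begin{gathered}
E_p(0)>0,\quad E_p(\varepsilon)<0,\quad E_p(1)<0,\quad E_p(\varepsilon^{-1})>0,\\
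O_p(\varepsilon)>0,\quad O_p(1)<0,\quad O_p(\varepsilon^{-1})<0,\quad O_p(\varepsilon^{-2})>0.
\end{gathered}
\end{equation}
These signs give four interlacing nodes in $(0,\varepsilon^{-2})$, so $\Q$ is robustly Hurwitz stable.

For $\delta>0$ and $0\le h\le4$, put $\mu_{2h}=\varepsilon\delta^{2-h}$ and $\mu_{2h+1}=\delta^{2-h}/\varepsilon$. Define the ninth-order family $\K_\delta$ by
\[
p_j\in Q_j,\qquad p_{9-j}\in\mu_jQ_j\qquad(0\le j\le5).
\]
The two prescriptions agree at the indices four and five. All endpoint ratios are less than $\theta$, and $p_6,\ldots,p_9$ tend to zero with $\delta$. Since $\mu_j\mu_{9-j}=1$, the map $p\mapsto p^*$ given by $p_j^*=p_{9-j}/\mu_j$ is a bijection of $\K_\delta$. With $t'=1/(\delta t)$,
\[
E_{p^*}(t)=\varepsilon^{-1}\delta^2t^4O_p(t'),\qquad O_{p^*}(t)=\varepsilon\delta^2t^4E_p(t').
\]
For small $\delta$, the signs~\eqref{eq:signs} hold throughout $\K_\delta$. Applied to $p$, they give zeros of $E_p,O_p,E_p,O_p$, in this order, below $\varepsilon^{-2}$. Applied to $p^*$, they give four more in the same order above $\varepsilon^2/\delta$. Thus $\K_\delta$ is robustly Hurwitz stable for all small $\delta$.

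Suppose that $\K_\delta$ has a weak numerator $\beta$ of degree at most nine for arbitrarily small $\delta$. Define $\tilde\beta$ by
\[
E_{\tilde\beta}(t)=\varepsilon t^4O_\beta(t'),\qquad O_{\tilde\beta}(t)=\varepsilon^{-1}\delta t^4E_\beta(t').
\]
Then $\langle\tilde\beta,p^*\rangle(t)=\delta^3t^9\langle\beta,p\rangle(t')$, so $\tilde\beta$ is another weak numerator. Its middle coefficients are $\tilde\beta_4=\varepsilon\beta_5/\delta^2$ and $\tilde\beta_5=\beta_4/(\varepsilon\delta)$. Exchanging $\beta$ and $\tilde\beta$ if necessary, we may assume that $|\beta_5|\le\varepsilon^{-1}\sqrt\delta\,|\beta_4|$. Normalize the coefficient vectors and pass to a limit as $\delta\to0$. The limit $\hat\beta$ is a weak numerator of $\Q$ with $\hat\beta_5=0$.

By the minimum principle, $\Ree(\beta/p)\ge0$ in the right half-plane for $p\in\K_\delta$. In the limit, the same holds for $\hat\beta/p$ with $p\in\Q$. A rational function with this property has at most a simple pole at infinity, and the leading coefficient of such a pole is positive. Hence $\deg\hat\beta\le6$ and $\hat\beta_6\ge0$. If $\hat\beta_6>0$, the leading term of $\langle\hat\beta,p\rangle$ is $-\hat\beta_6p_4t^5$, which contradicts nonnegativity. So $\deg\hat\beta\le4$, contrary to the choice of $\Q$. For small $\delta$, the family $\K_\delta$ therefore has no weak numerator of degree at most nine, and in particular no common SPR numerator.
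\end{proof}

\section{Conclusion}
Let $\theta_*$ be the supremum of the numbers $\theta$ for which robust Hurwitz stability and $\ell_j\le\theta u_j$, $1\le j\le n-1$, guarantee a common SPR numerator in every order, with arbitrary positive intervals for the constant and leading coefficients. The results of~\cite{High} give $10^{-5}\le\theta_*<1$. Theorems~\ref{thm:main} and~\ref{thm:counter} give
\[
\tfrac12\le\theta_*\le\theta_0<0.802.
\]
In addition, every stable family without a common numerator has an index $2\le j\le n-3$ with $\ell_j\ell_{j+1}>u_ju_{j+1}/64$. The exact value of $\theta_*$ is not determined here, and the constant $1/64$ is not claimed to be optimal.

\end{document}
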